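# The Communication Complexity of Estimating Maximal Correlation in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties observe the two $d$-dimensional halves of an unlimited stream of Gaussian samples and want to estimate the maximal correlation between the halves to within $\epsilon$. We show that $\Theta(d\log d/\epsilon^2)$ bits of interactive communication are necessary and sufficient when $d$ is large and $d^{-1/120}\le\epsilon\le 1/200$. Meeting this budget takes $\Omega(\log d)$ rounds. The lower bounds hold even for testing independence against one hidden pair of correlated directions. For smaller $\epsilon$, our bounds match up to a factor of $\log d$.

## 1 Introduction

Maximal correlation is a basic measure of dependence between two random vectors. For a centered, jointly Gaussian pair $(x,y)\in\mathbb R^d\times\mathbb R^d$, it is the top canonical correlation

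$$\rho_*=\max_{a,b\neq0}\operatorname{Corr}(a^\top x,b^\top y)=\big\|C_x^{-1/2}C_{xy}C_y^{-1/2}\big\|_2. \tag{1}$$

In vertically federated learning, the features $x$ and $y$ of each example are stored at different sites, and $\rho_*$ measures how well anything at one site can be predicted from the other. We ask how many bits the sites must exchange to estimate it. For $d=1$ the answer is $\Theta(1/\epsilon^2)$, and interaction does not help [7]. For larger $d$, the published bounds we know of leave a gap between $\Omega(1/\epsilon^2)$ and $\tilde O(d^2/\epsilon^2)$.

A tight lower bound faces two obstacles. The first is that the output is a single number. The parties need not find the correlated directions, so a bound on the cost of learning those directions is not enough. Nor can one argue that the parties learn nothing about them. If the hidden correlation is $\epsilon$, then sending one coordinate of $d/\epsilon^2$ samples already reveals a constant amount of information about the directions. We need to go beyond this budget.

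The second obstacle is that samples are free. The pooled data determine the distribution to any precision, and their likelihood ratio against independence has an arbitrarily large second moment. A message may also be any function of these data, so lower bounds for matrix–vector queries do not apply.

We address both obstacles with an auxiliary distribution that has *two* hidden correlated pairs. Write $P_m$ for the model with $m$ hidden pairs. After a small extension of any short protocol, we show that most transcripts $\pi$ satisfy $P_1(\pi)^2\le C\,P_0(\pi)P_2(\pi)$. Since $P_2$ has total mass one, this bounds a truncated second moment and rules out a reliable test.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The matrices $C_x,C_y,C_{xy}$ are the covariances and cross-covariance of $(x,y)$. The standard Gaussian measure on any Euclidean space is $\gamma$. The uniform probability measure on $d\times m$ matrices with orthonormal columns is $\sigma_m$. Relative entropy and mutual information are $\mathrm{KL}$ and $I$, and logarithms are natural.

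For finite measures, $\|\omega-\omega'\|=\sup_{0\le\varphi\le1}|\omega(\varphi)-\omega'(\varphi)|$. The letters $c,C$ denote positive universal constants. A term $o(1)$ vanishes as $d\to\infty$, uniformly in all other parameters, including the number of samples and the protocol.

### 1.2 Problem Formulation

Alice holds $X\in\mathbb R^{n\times d}$ and Bob holds $Y\in\mathbb R^{n\times d}$. The pairs of rows are i.i.d. from an unknown centered Gaussian distribution with $C_x,C_y\succ0$. The protocol chooses $n$ and may use public and private coins.

The parties exchange at most $k$ bits, and the transcript so far determines who speaks next. Bob must then output a number within $\epsilon$ of $\rho_*$ with probability at least $2/3$. Let $\mathrm{CC}(d,\epsilon)$ be the least $k$ for which this is possible. In an *$r$-message protocol*, the parties alternately send $r$ messages of predetermined lengths.

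### 1.3 Related Work

Hadar, Liu, Polyanskiy and Shayevitz [7] determine $\mathrm{CC}(1,\epsilon)$. Their tool is the symmetric strong data processing inequality of [13], and we use their Gaussian version of it. Hadar and Shayevitz [8] give one-way estimators for vectors. Rahmani, Yassaee and Aref [16] show that estimating the whole covariance matrix in spectral norm costs $\tilde\Theta(d^2/\epsilon^2)$ bits, even with interaction. This gives the upper bound on $\mathrm{CC}(d,\epsilon)$ quoted above.

The closest testing result is that of Sahasranand and Tyagi [17], who test for correlation between a vector and a scalar. They obtain $\Theta(d/\epsilon^2)$ for one-way communication from the holder of the vector. They also state an interactive lower bound, on which we do not rely. With interaction, the holder of the scalar can send the signs of $O(\sqrt d/\epsilon^2)$ samples for a chi-square test, and [16] reports an error in the companion estimation bound. In our problem the correlated direction is hidden on both sides.

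Simchowitz, El Alaoui and Recht [18] prove that eigenvector computation needs $\Omega(\log d)$ matrix–vector queries, by showing that information about a planted vector grows at most geometrically. Our first step is a growth bound of this kind for arbitrary messages. Lower bounds for correlation problems in which the samples, rather than the features, are partitioned appear in [4, 5].

Our proofs use several known techniques:

- Bounding the entropy of a projection through the Föllmer drift follows Lehec [12].
- Conditioning on a few variables to make others nearly independent is the pinning argument of [14, 15].
- The comparison of orthogonal and independent directions rests on a theorem of Klartag and Regev [11].
- Extra messages that regularize a protocol appear in [6], rejection sampling of messages in [10], and an auxiliary third distribution in [3].

### 1.4 Contributions

- We prove $\mathrm{CC}(d,\epsilon)=\Omega(d\log d/\epsilon^2)$ for large $d$ and $d^{-1/120}\le\epsilon\le1/200$, with no restriction on rounds, samples or computation. For all $d$ and all $\epsilon\le1/200$ we prove $\Omega(d/\epsilon^2)$.
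- We give a protocol with $O(d\log d/\epsilon^2)$ bits and $O(\log d/\epsilon)$ messages. It needs no spectral gap and no knowledge of the covariances.
- In the first of these ranges, we show that $r\le\log d$ messages require $\Omega(r\,d^{1+1/(100r)}/\epsilon^2)$ bits. For constant $\epsilon\le 1/200$, our protocol is therefore optimal in bits, and optimal in rounds among protocols with that many bits.

## 2 Quantized Stochastic Power Method (QSP)

The upper bound is a noisy power method [1, 9]. As in stochastic approximation for CCA [2], we whiten with empirical covariances and work with the self-adjoint dilation of the whitened cross-covariance. Whitening is local and costs no communication. Each sample then requires only one rounded scalar from each party. Below, $\operatorname{round}(z)$ is the unbiased random rounding of $z$ to a neighboring integer.

**Algorithm 1** Quantized Stochastic Power Method (QSP)

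**Input:** accuracy $\epsilon\le1/10$, batch size $n_0=\lceil Cd/\epsilon\rceil$, $N=\lceil(8/\epsilon)\log(6\cdot10^6d)\rceil$, $L=\lceil5\epsilon N\rceil$

**Output:** an estimate of $\rho_*$

1. Each party computes its empirical covariance on $\lceil Cd/\epsilon^2\rceil$ samples, and multiplies all later samples by the inverse square root of this matrix.
2. Alice draws $a_0\sim\mathcal N(0,I_d)$ and Bob draws $b_0\sim\mathcal N(0,I_d)$.
3. For $t=0,\dots,N-1$, on $n_0$ fresh samples:
   - Alice lets $s$ be the least power of two with $s\ge\max\{1,\|a_t\|\}$. She sends $\log_2s$ and the integers $r_i=\operatorname{round}(a_t^\top x_i/s)$.
   - Bob likewise sends $\log_2 s'$ and $r_i'=\operatorname{round}(b_t^\top y_i/s')$.
   - They set $a_{t+1}=a_t+\frac{s'}{2n_0}\sum_ir_i'x_i$ and $b_{t+1}=b_t+\frac{s}{2n_0}\sum_ir_iy_i$.
4. Draw $L$ public uniform indices $t<N$. For each, on $\lceil CL/\epsilon^2\rceil$ fresh samples, Alice sends $\operatorname{round}(a_t^\top x_i/\|a_t\|)$, and Bob averages its product with $b_t^\top y_i/\|b_t\|$. (A zero vector is replaced by any unit vector.)
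5. Bob outputs the largest absolute value of these averages.

Condition on Step 1 and let $M$ be the cross-covariance of the whitened samples. Say that *whitening succeeds* if both whitened covariances lie between $(1-\epsilon)I$ and $(1+\epsilon)I$. Call $w_t=(a_t,b_t)$ *good* if $w_t\ne0$ and $2a_t^\top Mb_t\ge(\|M\|_2-\epsilon)\|w_t\|^2$.

**Lemma 2.1.** *Suppose that whitening succeeds and $\|M\|_2\ge2\epsilon$. With probability at least $0.96$, at least $1/\epsilon$ of the iterates $w_0,\dots,w_{N-1}$ are good.*

Step 4 is then likely to examine a good iterate, which gives the following guarantee.

**Theorem 2.2.** *Let $d\ge2$ and $\epsilon\le1/10$. QSP can be run with $O(\log d/\epsilon)$ messages of predetermined lengths and $O(d\log d/\epsilon^2)$ bits in total, so that its output is within $3\epsilon$ of $\rho_*$ with probability at least $0.9$. Hence $\mathrm{CC}(d,\epsilon)=O(d\log d/\epsilon^2)$.*

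Appendix A contains both proofs.

## 3 Two-Spike Lower Bound

Fix $0<\rho\le1/64$. Under $P_m$, the matrices $U,V\sim\sigma_m$ are drawn independently. Given them, the samples have $C_x=C_y=I$ and $C_{xy}=\rho UV^\top$. For $m=1$ we write $\theta=(u,v)$ for the hidden directions and put $S=Xu$ and $Z=Yv$. The pair $(S,Z)$ consists of $n$ independent $\rho$-correlated standard Gaussian pairs and is independent of $\theta$. Under $P_0$ the matrices $X,Y$ are independent, and we include an independent dummy $\theta$.

It suffices to treat deterministic protocols. For a transcript $\Pi$, define

$$\alpha=\mathrm{KL}\big(P_1^{\theta,X,\Pi}\,\|\,P_0^{\theta,X,\Pi}\big),\qquad \beta=\mathrm{KL}\big(P_1^{\theta,Y,\Pi}\,\|\,P_0^{\theta,Y,\Pi}\big).$$

The *leakage* of the protocol is $\max\{\alpha+\beta,\ I(\Pi;S,Z)\}$, with the information computed under $P_1$. The proof has two stages. We first bound the growth of the leakage, and then show that a reliable test needs leakage polynomial in $d$.

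**Lemma 3.1.** *A protocol of $k$ bits, followed by at most $2d$ further bits, has leakage at most $32\rho^{-2}\,4^{1024\rho^2k/d}$. If the first $k$ bits form an $r$-message protocol, the leakage is also at most $8\rho^{-2}\big(3+256\rho^2k/(rd)\big)^r$.*

From now on, $K=d^{1/30}$. To compare $P_2$ with $P_1$, we need the joint law of two projections of $X$ along orthogonal directions. The next lemma shows that a short message can stand in for the second projection.

**Lemma 3.2.** *Let $A\subseteq\mathbb R^{n\times d}$ satisfy $\gamma(A)\ge e^{-2dK}$. Let $X$ have density at most $e^{2K^3}$ with respect to $\gamma(\cdot\mid A)$. Given $X$, let $u$ have density $q_X\le e^{2K^3}$ with respect to $\sigma_1$. Define the measure*

$$\omega(\varphi)=\mathbb E\int q_X(u_1)\,q_X(u_2)\,\varphi(Xu_1,Xu_2)\,d\sigma_2. \tag{2}$$

*There is a message of $\lceil2K^5\rceil$ bits, computed from $X$ and public coins, that together with the coins determines a vector $\tilde S$ with $\|\operatorname{Law}(Xu,\tilde S)-\omega\|=o(1)$.*

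Thus, if the two projections are dependent, Alice can reveal information about $S$ cheaply. The leakage bound limits how often this can happen. Once neither party can do it, we obtain the inequality announced in the introduction.

**Lemma 3.3.** *Suppose that a protocol has at most $dK$ bits and that every extension of it by at most $d$ bits has leakage at most $K$. Then some such extension has a set $\mathcal G$ of transcripts with $P_1(\mathcal G)=1-o(1)$ and*

$$P_1(\pi)^2\le2\cdot10^8\,P_0(\pi)\,P_2(\pi)\qquad\text{for all }\pi\in\mathcal G.$$

**Theorem 3.4.** *There are universal constants $c,d_0>0$ with the following property. Let a $k$-bit protocol estimate $\rho_*$ to within $\epsilon\le1/200$ with probability at least $2/3$.*

1. *For every $d$, $k\ge c\,d/\epsilon^2$.*
2. *If $d\ge d_0$ and $\epsilon\ge d^{-1/120}$, then $k\ge c\,d\log d/\epsilon^2$.*
3. *If in addition it is an $r$-message protocol with $r\le\log d$, then $k\ge c\,r\,d^{1+1/(100r)}/\epsilon^2$.*

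*All three bounds hold for protocols that only distinguish $P_0$ from $P_1$ with $\rho=3\epsilon$.*

The proofs are in Appendix B. We add two remarks.

**Interaction:** By part 3, a protocol with $O(d\log d/\epsilon^2)$ bits needs $\Omega(\log d)$ messages, and any constant number of messages costs an extra factor $d^{\Omega(1)}$. For $d=1$, a single message is optimal [7].

**Role of the second spike:** The protocol is not required to be correct under $P_2$. We use only that the numbers $P_2(\pi)$ sum to one.

## 4 Discussion

Theorems 2.2 and 3.4 determine $\mathrm{CC}(d,\epsilon)$ up to a universal constant for large $d$ and $d^{-1/120}\le\epsilon\le1/200$. In this range no protocol avoids the factor $\log d$ that the power method pays for its random start, even if it only has to detect a correlation.

For $\epsilon<d^{-1/120}$ we do not close the gap between $d/\epsilon^2$ and $d\log d/\epsilon^2$. The restriction comes from the factor $\rho^{-2}$ in Lemma 3.1, which must stay below $K$. We have not optimized the numerical exponents, and the best exponent in the round bound remains open. So does the case of unequal dimensions.

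## A Quantized Stochastic Power Method

By standard concentration of Gaussian sample covariances, whitening succeeds with probability at least $0.99$. We condition on a successful outcome. Canonical correlations are invariant under invertible linear maps of $x$ and $y$, so $|\|M\|_2-\rho_*|\le\epsilon$.

*Proof of Lemma 2.1.* Let

$$\Gamma=I+\tfrac12\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

This matrix is positive definite, with top eigenvalue $\lambda=1+\|M\|_2/2\in[1+\epsilon,2]$. Rounding is unbiased, so $w_{t+1}=\Gamma w_t+\zeta_t$, where $\zeta_t$ has conditional mean zero. For a unit vector $e$, Gaussian fourth moments give

$$\mathbb E(s\,r_i\,e^\top y_i)^2\le\mathbb E\big[((a_t^\top x_i)^2+s^2)(e^\top y_i)^2\big]=O(1+\|a_t\|^2),$$

conditionally on the past, and likewise for Bob's message. Put $\delta=10^{-8}\epsilon$. With a large enough constant in $n_0$, the conditional covariance of $\zeta_t$ is at most $(\delta/d)(1+\|w_t\|^2)I_{2d}$.

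If $w_t$ is not good, then $\|\Gamma w_t\|^2\le\lambda\,w_t^\top\Gamma w_t\le\lambda^2(1-\epsilon/4)\|w_t\|^2$. Also $1\le\lambda^2(1-\epsilon/4)$. Hence $m_t=(1+\|w_t\|^2)/\lambda^{2t}$ satisfies

$$\mathbb E[m_{t+1}\mid\text{past}]\le m_t\big(1+2\delta-\tfrac\epsilon4\mathbf 1\{w_t\text{ not good}\}\big)\le m_t\exp\big(-\tfrac\epsilon8+\tfrac\epsilon4\mathbf 1\{w_t\text{ good}\}\big).$$

Let $\vartheta$ be the first $t$ such that $\lceil1/\epsilon\rceil$ of $w_0,\dots,w_{t-1}$ are good, capped at $N$. The last display shows that $m_t\exp(\epsilon t/8-\frac\epsilon4\#\{i<t:w_i\text{ good}\})$ is a supermartingale. Since $\mathbb Em_0\le3d$,

$$\mathbb E[m_t\mathbf 1\{\vartheta\ge t\}]\le6d\,e^{-\epsilon t/8}. \tag{3}$$

Let $e$ be a unit top eigenvector of $\Gamma$. Then $z_t=e^\top w_t/\lambda^t$ is a martingale with $z_0\sim\mathcal N(0,1)$. By (3),

$$\mathbb E(z_\vartheta-z_0)^2\le\frac\delta d\sum_t\mathbb E[m_t\mathbf 1\{\vartheta>t\}]\le96\,\delta/\epsilon\le10^{-6}.$$

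With probability at least $0.97$ we therefore have $|z_0|\ge0.02$ and $|z_\vartheta-z_0|\le0.01$, which gives $m_\vartheta\ge z_\vartheta^2\ge10^{-4}$. By (3) and Markov's inequality, $\Pr(\vartheta=N,\ m_N\ge10^{-4})\le0.01$. So $\vartheta<N$ with probability at least $0.96$. ∎

*Proof of Theorem 2.2.* Each average in Step 4 has mean $a_t^\top Mb_t/(\|a_t\|\|b_t\|)$, and its terms have bounded variance. By Chebyshev's inequality and a union bound, all $L$ averages are within $\epsilon$ of their means with probability at least $0.99$. On this event the output lies in $[0,\|M\|_2+\epsilon]$, which suffices if $\|M\|_2<2\epsilon$.

Otherwise, on the event of Lemma 2.1, the sampled indices miss all good iterates with probability at most $e^{-5}$. A good iterate has mean at least $\|M\|_2-\epsilon$, because $2\|a_t\|\|b_t\|\le\|w_t\|^2$. The output is then within $2\epsilon$ of $\|M\|_2$, and within $3\epsilon$ of $\rho_*$.

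It remains to fix the message lengths. Encode the rounded integers in signed unary, so that each length has bounded second moment. Each of the following holds with probability at least $0.99$.

- All $2N$ batches fit in $O(n_0)$ bits each. This follows from Chebyshev's inequality and $N=O(n_0)$.
- Step 4 fits in $O(L^2/\epsilon^2)$ bits, by Markov's inequality.
- All exponents $\log_2s$ and $\log_2s'$ are $O(N)$, since $\mathbb E(1+\|w_t\|^2)\le3d\cdot5^t$. Each then takes $O(\log N)=O(n_0)$ bits.

Pad the messages to these lengths and abort on overflow. The total failure probability is at most $0.1$. The total length is $O(Nn_0+L^2/\epsilon^2)=O(d\log d/\epsilon^2)$. ∎

## B Two-Spike Lower Bound

We use two standard facts about probability measures $P\ll Q$:

$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F, \tag{4}$$

$$P\big(\log\tfrac{dP}{dQ}>t\big)\le\frac{\mathrm{KL}(P\|Q)+1}{t}\qquad(t>0). \tag{5}$$

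We also use two published theorems.

**Theorem B.1** ([7, Theorem 5 and (19)]). *Let $(S,Z)$ consist of $n$ independent $\rho$-correlated standard Gaussian pairs. Let $\Pi$ be the transcript of a private-coin protocol in which Alice holds $S$ and Bob holds $Z$. Then $I(S;Z)-I(S;Z\mid\Pi)\le\rho^2I(\Pi;S,Z)$. Equivalently,*

$$I(\Pi;S)+I(\Pi;Z)-I(\Pi;S,Z)\le\rho^2I(\Pi;S,Z).$$

**Theorem B.2** ([11]). *Let $f,g\ge0$ be bounded measurable functions on the unit sphere of $\mathbb R^d$, each of mean one. Put $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $s\le cd$, then $\big|\int f(u_1)g(u_2)\,d\sigma_2-1\big|\le Cs/d$.*

The inputs that produce a partial transcript $\pi$ form a rectangle $A_\pi\times B_\pi$, and $P_0(\pi)=\gamma(A_\pi)\gamma(B_\pi)$. We discard rectangles with $P_0(\pi)=0$, which are null under every $P_m$. For matrices $U,V$ with orthonormal columns, put

$$f_{\pi,U}(s)=\frac{\gamma(A_\pi\mid XU=s)}{\gamma(A_\pi)},\qquad g_{\pi,V}(z)=\frac{\gamma(B_\pi\mid YV=z)}{\gamma(B_\pi)}.$$

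Thus $f_{\pi,U}$ is the density, relative to $\gamma$, of $XU$ when $X\sim\gamma(\cdot\mid A_\pi)$. Under $P_m$, the parts of $X$ and $Y$ orthogonal to $U$ and $V$ are independent standard Gaussians. Therefore

$$P_m(\pi\mid U,V,XU=s,YV=z)=P_0(\pi)\,f_{\pi,U}(s)\,g_{\pi,V}(z). \tag{6}$$

Finally, write $(Q_\rho g)(s)=\mathbb E_1[g(Z)\mid S=s]$.

### B.1 Growth of the leakage

Let $(X_\tau)_{0\le\tau\le1}$ be a standard Brownian motion in $\mathbb R^{n\times d}$. For a set $A$ of positive measure and $\tau<1$, put $H_\tau=\Pr(X_1\in A\mid X_\tau)$. This is a positive smooth function of $X_\tau$. Its logarithmic gradient $D^A_\tau\in\mathbb R^{n\times d}$ is the Föllmer drift, and $dH=H\langle D^A,dX\rangle$. Integrals of drifts below run over $\tau\in[0,1)$.

**Lemma B.3.** *Let $A'\subseteq A$ have positive measure, let $U$ have orthonormal columns, and put $f_U(s)=\gamma(A\mid XU=s)/\gamma(A)$. Then*

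$$\mathbb E\Big[\mathbf 1_A(X_1)\,f_U(X_1U)^{1/2}\exp\Big(-\tfrac12\int\|D^AU\|^2\Big)\Big]\le\gamma(A), \tag{7}$$

$$\mathbb E\Big[\mathbf 1_{A'}(X_1)\exp\Big(\tfrac18\int\|D^{A'}-D^A\|^2\Big)\Big]\le\sqrt{\gamma(A)\gamma(A')}. \tag{8}$$

*Proof.* The martingale $\Phi_\tau=\mathbb E[f_U(X_1U)\mid X_\tau]$ starts at one and depends only on $X_\tau U$. So $d\Phi=\Phi\langle p,dX\,U\rangle$ for some process $p$. By Itô's formula, the drift of $H\Phi^{1/2}$ is

$$H\Phi^{1/2}\big(\tfrac12\langle D^AU,p\rangle-\tfrac18\|p\|^2\big)\le\tfrac12H\Phi^{1/2}\|D^AU\|^2.$$

Hence $H_\tau\Phi_\tau^{1/2}\exp(-\frac12\int_0^\tau\|D^AU\|^2)$ is a nonnegative local supermartingale. Martingale convergence and Fatou's lemma as $\tau\to1$ give (7).

Let $H'$ be the martingale associated with $A'$. The drift of $\sqrt{HH'}$ is $-\frac18\sqrt{HH'}\,\|D^{A'}-D^A\|^2$, and the same argument gives (8). ∎

The next lemma says that independent random directions receive little of the drift's energy.

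**Lemma B.4.** *Let $\ell\ge d$, and let $\Sigma\succeq0$ be a random $d\times d$ matrix with $\mathbb Ee^{\operatorname{Tr}\Sigma/8}\le e^{\ell/2}$. If $U\sim\sigma_m$ is independent of $\Sigma$, then*

$$\mathbb E\exp\Big(\frac d{32\ell}\operatorname{Tr}U^\top\Sigma U\Big)\le e^m.$$

*Proof.* For a unit vector $w$, the variable $\|U^\top w\|^2$ has $j$-th moment $\mathbb E(\chi_m^2)^j/\mathbb E(\chi_d^2)^j\le\mathbb E(\chi_m^2/d)^j$. So $\mathbb E\exp(\frac d4\|U^\top w\|^2)\le2^{m/2}$. By diagonalizing $\Sigma$ and using convexity, the event $\operatorname{Tr}\Sigma\le8\ell$ contributes at most $2^{m/2}$.

On the complement, the exponent is at most $\operatorname{Tr}\Sigma/32\le\operatorname{Tr}\Sigma/8-3\ell/4$, so the contribution is at most one. Finally, $2^{m/2}+1\le e^m$. ∎

*Proof of Lemma 3.1.* Divide the protocol into blocks of fixed lengths $\ell_j\ge d$, padding where needed. Let $\Pi_j$ be the transcript after block $j$, let $\alpha_j,\beta_j$ be its divergences, and put $\kappa_j=\alpha_j+\beta_j$.

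Under both $P_0$ and $P_1$, attach independent Brownian bridges from $0$ to $X$ and from $0$ to $Y$. Replacing $X$ or $Y$ by its path changes neither divergence. Let $D_j$ and $D_j'$ be the drifts of $A_{\Pi_j}$ and $B_{\Pi_j}$ along these paths, so that $D_0=D_0'=0$. Define

$$E_j=\mathbb E_1\int\big(\|D_ju\|^2+\|D_j'v\|^2\big),$$

$$e_j=\mathbb E_1\int\big(\|(D_j-D_{j-1})u\|^2+\|(D_j'-D_{j-1}')v\|^2\big).$$

By Minkowski's inequality, $\sqrt{E_j}\le\sum_{i\le j}\sqrt{e_i}$.

*Bounding $e_j$.* Let $\Sigma_j=\int(D_j-D_{j-1})^\top(D_j-D_{j-1})$. Sum (8) over transcripts $\pi$ after block $j-1$ and their extensions $\pi'$ after block $j$. Each $\pi$ has at most $2^{\ell_j}$ extensions, so Cauchy–Schwarz gives

$$\mathbb E_0e^{\operatorname{Tr}\Sigma_j/8}\le\sum_{\pi,\pi'}\gamma(B_{\pi'})\sqrt{\gamma(A_\pi)\gamma(A_{\pi'})}\le\sum_{\pi,\pi'}\sqrt{P_0(\pi)P_0(\pi')}\le2^{\ell_j/2}.$$

Under $P_0$, the vector $u$ is independent of $\Sigma_j$. Lemma B.4 and (4) yield $\mathbb E_1u^\top\Sigma_ju\le32\ell_j(\alpha_j+1)/d$. Adding the bound for Bob,

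$$e_j\le32\ell_j(\kappa_j+2)/d. \tag{9}$$

If only Alice speaks in block $j$, then $D_j'=D_{j-1}'$. Also $\alpha_j=\alpha_{j-1}$, since her message is a function of $(X,\Pi_{j-1})$. So for a block with one speaker, (9) holds with $\kappa_{j-1}$ in place of $\kappa_j$.

*Bounding $\kappa_j$.* Drop the index $j$ and set

$$\iota_x=\mathbb E_1\log f_{\Pi,u}(S),\qquad\iota_y=\mathbb E_1\log g_{\Pi,v}(Z),\qquad\delta=\mathrm{KL}(P_1^{\theta,\Pi}\|P_0^{\theta,\Pi}).$$

Data processing gives $\delta\le\min\{\alpha,\beta\}$. By (6), $\alpha=\mathbb E_1\log(Q_\rho g_{\Pi,v})(S)$, and symmetrically for $\beta$. Consequently

$$I(\Pi;S\mid\theta)=\iota_x+\alpha-\delta,\qquad I(\Pi;Z\mid\theta)=\iota_y+\beta-\delta,\qquad I(\Pi;S,Z\mid\theta)=\iota_x+\iota_y-\delta.$$

For fixed $\theta$, the protocol is a private-coin protocol on $(S,Z)$, with the rest of $X$ and $Y$ as the coins. Theorem B.1 gives

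$$\kappa/2\le\alpha+\beta-\delta\le\rho^2(\iota_x+\iota_y).$$

Next, multiply (7) for $A_\pi$ by $\gamma(B_\pi)$ and sum over $\pi$. This gives $\mathbb E_0\exp\big(\frac12\log f_{\Pi,u}(S)-\frac12\int\|Du\|^2\big)\le1$. Applying (4) on both sides of the protocol, $\iota_x+\iota_y\le2\kappa+E$. Since $\rho\le1/64$ and $(S,Z)$ is independent of $\theta$, we conclude that

$$\kappa_j\le4\rho^2E_j,\qquad I(\Pi_j;S,Z)\le I(\Pi_j;S,Z\mid\theta)\le2E_j. \tag{10}$$

*The recursion.* Put $y_j=\sqrt2+2\rho\sum_{i\le j}\sqrt{e_i}$. By (10), $\kappa_j+2\le y_j^2$, and the leakage after block $j$ is at most $y_j^2/\rho^2$. By (9),

$$y_j-y_{j-1}\le\sqrt{128\rho^2\ell_j/d}\;y_j.$$

For a block with one speaker, the same holds with $y_{j-1}$ on the right.

Let $\ell=\lfloor d/(512\rho^2)\rfloor$, so that $\ell\ge\max\{8d,\,d/(1024\rho^2)\}$. A block of length $\ell$ at most doubles $y_j$. The whole protocol fits in at most $k/\ell+2$ such blocks, which proves the first bound.

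For the second bound, let the messages have lengths $k_1,\dots,k_r$. Use one block of length $k_j+d$ for each message, followed by one block of length $\ell$. Message $j$ multiplies $y^2$ by at most $3+256\rho^2k_j/d$, and the last block multiplies it by at most $4$. The inequality of arithmetic and geometric means finishes the proof. ∎

### B.2 Simulating an orthogonal projection

We first extend Theorem B.2 to several orthogonal directions.

**Lemma B.5.** *Let $0\le j<d/2$ and $\log(2d)\le R\le c\sqrt d$. Let $F(u_1,\dots,u_j)$ and $h(u)$ take values in $[0,e^R]$. Then*

$$1+\int F(u_1,\dots,u_j)\,h(u_{j+1})\,d\sigma_{j+1}=e^{O(jR^2/d)}\Big(1+\int F\,d\sigma_j\int h\,d\sigma_1\Big).$$

*Proof.* Take two functions $f,g$ with values in $[0,e^R]$ on the unit sphere of a subspace of dimension at least $d/2$. Let $\bar f,\bar g$ be their means, and let $J$ be the mean of $f(u)g(u')$ over orthonormal pairs in that subspace.

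If either mean is below $e^{-R}/d$, then $J$ and $\bar f\bar g$ are both at most $1/d$. Otherwise, Theorem B.2 applies to $f/\bar f$ and $g/\bar g$ with $s\le9R^2$. In both cases, $1+J=e^{O(R^2/d)}(1+\bar f\bar g)$.

Now let $F_i=\mathbb E[F\mid u_1,\dots,u_i]$ and $J_i=\int F_i\,h(u_{i+1})\,d\sigma_{i+1}$. Given $u_1,\dots,u_{i-1}$, the pair $(u_i,u_{i+1})$ is a uniform orthonormal pair in their orthogonal complement. Applying the estimate there and averaging gives $1+J_i=e^{O(R^2/d)}(1+J_{i-1})$. Multiply these for $i=1,\dots,j$. ∎

*Proof of Lemma 3.2.* Put $m=2\lceil K^5\rceil$ and $R=2mK^3+K^5$. Then $m^2R^2/d=O(K^{26}/d)=o(1)$. So up to $m$ applications of Lemma B.5 with $j<m$ cost a factor $1+o(1)$ in total. In particular,

$$\Xi_j(X):=\int\prod_{i\le j}q_X(u_i)\,d\sigma_j=1+o(1),$$

uniformly in $X$ and $j\le m$, with $\Xi_0=1$.

Given $X$, draw $U=(u_1,\dots,u_m)$ with density $\prod_iq_X(u_i)/\Xi_m(X)$ relative to $\sigma_m$. The vectors $S_i=Xu_i$ are exchangeable. Removing $u_m,\dots,u_3$ one at a time with Lemma B.5 shows that

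$$\|\operatorname{Law}(S_1,S_2)-\omega\|=o(1). \tag{11}$$

*Entropy of the projections.* Let $\mu=\gamma(\cdot\mid A)$. The density bounds give

$$\Delta:=\mathrm{KL}(\operatorname{Law}(X,U)\,\|\,\mu\otimes\sigma_m)=O(mK^3).$$

Attach a Brownian bridge to $X$ and put $\Sigma=\int(D^A)^\top D^A$. Applying (8) to $A\subseteq\mathbb R^{n\times d}$ gives $\mathbb E_\mu e^{\operatorname{Tr}\Sigma/8}\le\gamma(A)^{-1/2}\le e^{dK}$. Lemma B.4 with $\ell=2dK$, together with (4), gives $\mathbb E\int\|D^AU\|^2\le64K(\Delta+m)$. Then (7) and (4) give

$$\mathbb E\log f_U(XU)\le2\Delta+64K(\Delta+m).$$

Under $\mu\otimes\sigma_m$, the pair $(XU,U)$ has density $f_U$ relative to $\gamma\otimes\sigma_m$. By data processing,

$$\mathrm{KL}(\operatorname{Law}(S_1,\dots,S_m)\,\|\,\gamma)\le\Delta+\mathbb E\log f_U(XU)=O(mK^4). \tag{12}$$

*Pinning.* Let $p_j(\cdot\mid S_{\le j})$ be the conditional density of $S_{j+1}$ relative to $\gamma$, and put $h_j=\mathbb E\log p_j(S_{j+1}\mid S_{\le j})\ge0$. By exchangeability,

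$$h_{j+1}-h_j=I(S_{j+1};S_{j+2}\mid S_{\le j})\ge0.$$

The sum $\sum_{j<m}h_j$ is the left side of (12), so $h_{m/2}=O(K^4)$. Hence some $j<m/2$ has $h_j=O(K^4)$ and $h_{j+1}-h_j=O(1/K)$. Fix this $j$ and let $\tilde p=p_j\mathbf 1\{p_j\le e^{K^5}\}$. By (5), the truncation removes expected mass $O(1/K)$. Pinsker's inequality, exchangeability and (11) now give, uniformly over $0\le\varphi\le1$,

$$\omega(\varphi)=\mathbb E\int\varphi(S_{j+1},s)\,\tilde p(s\mid S_{\le j})\,\gamma(ds)+o(1).$$

*Removing orthogonality.* Fix $X$ and $s$, and write the expectation over $U$ as an integral against $\sigma_m$. Use Lemma B.5 to remove $u_m,\dots,u_{j+2}$. Use it once more, with $h(u)=q_X(u)\varphi(Xu,s)$, to separate $u_{j+1}$ from $u_1,\dots,u_j$. The errors are uniform in $X$ and $s$, so integrating over both gives

$$\omega(\varphi)=\mathbb E\iint\varphi(Xu,s)\,q_X(u)\,w_X(s)\,\sigma_1(du)\,\gamma(ds)+o(1), \tag{13}$$

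where

$$w_X(s)=\frac1{\Xi_j(X)}\int\tilde p(s\mid Xu_1,\dots,Xu_j)\prod_{i\le j}q_X(u_i)\,d\sigma_j.$$

This is a sub-probability density bounded by $e^{K^5}$. Taking $\varphi=1$ shows that its expected missing mass is $o(1)$. Add the missing mass to $w_X$ as a constant. Then $w_X$ is a probability density bounded by $2e^{K^5}$, and (13) still holds.

*The message.* The public coins supply $s_1,s_2,\ldots\sim\gamma$ and independent uniform variables. Using these, Alice accepts $s_i$ with probability $w_X(s_i)/(2e^{K^5})$. She sends the first accepted index, and $\tilde S$ is the corresponding vector. Given $(X,u)$, it has density $w_X$. The index is geometric with mean $2e^{K^5}$, so it fits in $\lceil2K^5\rceil$ bits with probability $1-o(1)$. On overflow she sends the index $1$. The claim follows from (13). ∎

### B.3 The two-spike inequality

*Proof of Lemma 3.3.* Put $b=\lceil2K^5\rceil$. Call a transcript $\pi$ *clean* if, under $P_1$, every $b$-bit function $M(X)$ satisfies $I(M;S\mid\Pi=\pi)\le1/K$, and every $b$-bit function $M(Y)$ satisfies $I(M;Z\mid\Pi=\pi)\le1/K$.

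*Step 1: the extension.* Add $J=\lceil K^3\rceil$ stages of $b$ bits each. If the current transcript is not clean, a party sends a function that witnesses this. If it is clean, zeros are sent, and it stays clean. For large $d$ this adds $Jb\le d$ bits, so the leakage is at most $K$.

An unclean final transcript was unclean at every stage. The chain rule therefore gives

$$K\ge I(\Pi;S,Z)\ge(J/K)\,P_1(\Pi\text{ is not clean}).$$

So the final transcript is clean with probability at least $1-1/K$.

*Step 2: the set $\mathcal G$.* Let $\mathcal G$ consist of the clean transcripts $\pi$ that satisfy the following two conditions.

- $P_0(\pi)\ge e^{-2dK}$.
- The $P_1$-posterior of $(X,u)$ given $\pi$ has relative entropy at most $K^2$ from $\gamma(\cdot\mid A_\pi)\otimes\sigma_1$, and likewise for $(Y,v)$.

By the chain rule, the two posterior divergences have expected sum at most $\alpha+\beta\le K$. So the second condition fails with probability at most $1/K$.

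There are at most $2^{2dK}$ transcripts, so $P_1(\pi)\ge2^{-2dK}/K$ outside probability $1/K$. By (5), $P_1(\pi)\le e^{K^2}P_0(\pi)$ outside probability $2/K$. For large $d$, these two inequalities imply the first condition. Thus $P_1(\mathcal G)=1-o(1)$.

Fix $\pi\in\mathcal G$. Put $\mu=\gamma(\cdot\mid A_\pi)$ and, for $m=1,2$,

$$f_m=\int f_{\pi,U}\,d\sigma_m,\qquad g_m=\int g_{\pi,V}\,d\sigma_m,\qquad L_m=P_m(\pi)/P_0(\pi).$$

Let $\psi=Q_\rho g_1/L_1$. By (6), the posterior of $(X,u)$ has density $\psi(Xu)$ relative to $\mu\otimes\sigma_1$. The posterior of $S$ is $\nu=\psi f_1\gamma$.

*Step 3: a lower bound on $f_2$.* We claim that the set

$$\mathcal B=\{(s,s'):f_2(s,s')<10^{-4}f_1(s)f_1(s')\}$$

satisfies $(\nu\otimes\nu)(\mathcal B)\le1/4$.

Let $\tilde\psi=\psi\mathbf 1\{\psi\le e^{K^3}\}$ and $\Lambda(X)=\int\tilde\psi(Xu)\,d\sigma_1$. Consider the event that $\psi(Xu)\le e^{K^3}$ and $\Lambda(X)\ge0.01$, and let $p$ be its posterior probability. By (5), the first requirement removes mass $o(1)$. The second removes a further $\int\Lambda\mathbf 1\{\Lambda<0.01\}\,d\mu\le0.01$. So $p\ge0.99-o(1)$.

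Condition the posterior on this event. Then $X$ has density $\Lambda\mathbf 1\{\Lambda\ge0.01\}/p$ relative to $\mu$, and $u$ has conditional density $q_X(u)=\tilde\psi(Xu)/\Lambda(X)$. Both densities are at most $e^{2K^3}$ for large $d$, and $\gamma(A_\pi)\ge e^{-2dK}$. Lemma 3.2 therefore applies. Let $\omega$ and $\tilde S$ be the measure and vector it provides, and define the message arbitrarily when $\Lambda(X)<0.01$.

Now run that message under the unconditioned posterior, and let $\nu'$ be the law of $\tilde S$. Removing the conditioning changes the law of $(S,\tilde S)$ by at most $1-p$. For each value of the public coins the message is a $b$-bit function of $X$, so cleanness gives $I(S;\tilde S)\le1/K$. By Pinsker's inequality,

$$\|\omega-\nu\otimes\nu'\|\le0.01+o(1).$$

The two marginals of $\omega$ are equal, so $\|\nu-\nu'\|\le0.02+o(1)$. Hence $\|\omega-\nu\otimes\nu\|\le0.03+o(1)$.

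On the other hand, $f_2$ is the density of $(Xu_1,Xu_2)$ under $\mu\otimes\sigma_2$. By (2),

$$\begin{aligned}\omega(\mathcal B)&=\frac1p\iint\frac{\mathbf 1\{\Lambda\ge0.01\}}{\Lambda}\,\tilde\psi(Xu_1)\,\tilde\psi(Xu_2)\,\mathbf 1_{\mathcal B}(Xu_1,Xu_2)\,d\sigma_2\,d\mu\\&\le\frac{100}p\int_{\mathcal B}\psi(s)\,\psi(s')\,f_2(s,s')\,d\gamma\;\le\;\frac{0.01}p.\end{aligned}$$

So $(\nu\otimes\nu)(\mathcal B)\le0.05+o(1)$, which proves the claim. The same argument applies to $g_2$ and the posterior of $Z$.

*Step 4: combining the two sides.* Let $\gamma_\rho$ be the prior law of $(S,Z)$. By (6), their posterior is $f_1(s)g_1(z)\,\gamma_\rho(ds,dz)/L_1$, and

$$L_2=\iint f_2(s,s')\,g_2(z,z')\,\gamma_\rho(ds,dz)\,\gamma_\rho(ds',dz').$$

Draw $(s,z)$ and $(s',z')$ independently from the posterior. By Step 3 and a union bound, with probability at least $1/2$ we have

$$f_2(s,s')\,g_2(z,z')\ge10^{-8}f_1(s)g_1(z)\,f_1(s')g_1(z').$$

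Restricting the integral to this event gives $L_2\ge\frac12\cdot10^{-8}L_1^2$. This is the stated inequality. ∎

*Proof of Theorem 3.4.* Put $\rho=3\epsilon\le1/64$. We have $\rho_*=0$ under $P_0$, and $\rho_*=\rho$ under $P_1$ for every $\theta$. Thresholding the estimate at $3\epsilon/2$ gives a test with both error probabilities at most $1/3$.

If we are instead given a test whose error is at most $1/3$ on average over $\theta$, the parties first rotate their features by independent public uniform orthogonal matrices. The error is then at most $1/3$ for every $\theta$.

*Part 1.* Fix the coins so that the two errors sum to at most $2/3$. Bob's decision depends only on $(Y,\Pi)$, so Pinsker's inequality gives $\kappa\ge\beta\ge2/9$. Treat the protocol as one block of length $\ell=\max\{k,d\}$. By (9) and (10),

$$\kappa\le128\rho^2\ell(\kappa+2)/d.$$

Hence $\ell\ge d/(1280\rho^2)>d$, and so $k=\ell\ge d/(1280\rho^2)$.

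*Parts 2 and 3.* Run a constant number of copies in parallel on disjoint samples and take the majority, so that both errors are at most $10^{-10}$. This uses $k'=O(k)$ bits and the same number of messages. Fix the coins so that the errors sum to at most $2\cdot10^{-10}$, and let Bob announce the decision with one more bit.

This protocol cannot satisfy the hypotheses of Lemma 3.3. If it did, let $\mathcal E$ be the set of extended transcripts that announce "correlated". Cauchy–Schwarz would give

$$P_1(\mathcal E\cap\mathcal G)^2\le P_0(\mathcal E)\sum_{\pi\in\mathcal G}\frac{P_1(\pi)^2}{P_0(\pi)}\le2\cdot10^{-10}\cdot2\cdot10^8\sum_\pi P_2(\pi)=0.04.$$

But $P_1(\mathcal E\cap\mathcal G)\ge1-2\cdot10^{-10}-o(1)$, a contradiction for large $d$.

So either $k'+1>dK$, or some extension by at most $d$ bits has leakage above $K=d^{1/30}$. Since $\epsilon^{-2}\le d^{1/60}$, the first alternative implies both claimed bounds for large $d$.

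In the second alternative, Lemma 3.1 gives $32\cdot4^{1024\rho^2k'/d}>d^{1/60}$, which proves part 2. For an $r$-message protocol it also gives

$$8\big(3+256\rho^2k'/(rd)\big)^r>d^{1/60}.$$

For large $d$ this implies $3+256\rho^2k'/(rd)\ge d^{1/(100r)}$. If $r\le(\log d)/200$, then $d^{1/(100r)}\ge e^2>6$, so $k'\ge r\,d^{1+1/(100r)}/(512\rho^2)$. If $(\log d)/200<r\le\log d$, then $r\,d^{1/(100r)}\le e^2\log d$, and part 3 follows from part 2. ∎
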